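# Counting and Sampling under LP-Consistency for Constraint Matrices of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** A 0–1 constraint set is LP-consistent when every partial assignment that is feasible in the linear programming relaxation extends to a 0–1 solution. The definition promises one solution, and we ask what it implies about all of them. Consider a feasible LP-consistent set in $n$ variables whose constraint matrix, bounds excluded, has rank $k$ with $1\le k<n$. For $k=o(n)$, we prove that the logarithm of the number of solutions is within $(1+o(1))k\ln(n/k)$ of the maximum entropy of the relaxation, which is best possible. For fixed $k$ and rational coefficients of any sign and size, we obtain exact uniform sampling in expected polynomial time, a randomized approximation scheme for counting, and rapid mixing of the random walk that flips at most $k+1$ variables. For knapsack problems with a fixed number $k$ of nonnegative constraints, the single-flip walk mixes in $O(n^{2k+7}\log^{2k+2}n)$ steps. The exponent in the bound of Morris and Sinclair grows exponentially in $k$, and we show that no exponent below $k$ is possible.

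**Keywords** Consistency · Integer programming · Maximum entropy · Approximate counting · Markov chains

## 1 Introduction

Davarnia, Rajabalizadeh and Hooker [6] study cutting planes whose purpose is to prevent backtracking. Their target is LP-consistency, under which a search tree node with a feasible linear programming (LP) relaxation always has a 0–1 solution below it. The property appears to be purely qualitative. It does not say how many solutions lie below the node, or whether a local search can move among them.

These questions matter in constraint programming (CP), where solution counts guide branching [15]. In general the LP relaxation cannot answer them. The relaxation of a single equation can pass through the center of the unit cube while the equation has only two solutions, which differ in every variable. Deciding whether one equation has any 0–1 solution is NP-complete.

We show that LP-consistency removes these obstacles when the constraint matrix has low rank. Throughout, *rank* means matrix rank, so it is at most the number of constraints other than the bounds. For a feasible LP-consistent set of rank $k$ in $n$ variables, with $1\le k<n$, our contributions are as follows.

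1. **Counting.** Let $H^*$ be the maximum entropy of a point of the relaxation. The number of solutions is at most $e^{H^*}$, and is smaller by a factor of at most $\big(O(\frac nk\ln\frac{en}{k})\big)^k$. A factor $(n/k)^k$ can occur. For fixed $k$, this yields exact uniform sampling in expected polynomial time and approximate counting in polynomial time.
2. **Local moves.** Flips of at most $k+1$ variables connect the solutions, and $k$ flips may not. For fixed $k$, the corresponding random walk mixes in polynomial time.
3. **Knapsack problems.** For nonnegative matrices, single flips suffice. For fixed $k$, the worst-case mixing time is $\Omega(n^k)$ and $O(n^{2k+7}\log^{2k+2}n)$.

The upper bounds all rest on one estimate. If an LP over a slice of the cube is given a random logistic objective, no basic solution is optimal with probability much greater than the maximum entropy predicts. The first two results also extend, with weaker bounds, to sets that are only approximately LP-consistent.

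Section 2 reviews related work, and Section 3 gives definitions and examples. Section 4 proves the estimate for random objectives. Section 5 applies it to counting and sampling, and Section 6 to local moves. Section 7 concludes.

## 2 Related Work

LP-consistency was introduced in [5] and developed in [6], where it is related to resolution, Chvátal–Gomory cuts and the convex hull. Neither paper considers the number of solutions or moves between them.

Knapsack systems, which have nonnegative coefficients, are the best studied LP-consistent sets from this viewpoint. Morris and Sinclair [14] prove that the single-flip walk mixes in $O(n^{9/2+\epsilon})$ steps for one constraint. For $k$ constraints their bound has the form $n^{2^{O(k)}}$, and we know of no earlier bound with an exponent linear in $k$. Dyer [7] counts the solutions approximately by dynamic programming in $O(n^{2k+1}+\epsilon^{-2}n^{k+1})$ operations. Deterministic schemes are given in [10], and a subquadratic algorithm for one constraint in [8]. Our results do not improve the specialized bounds for one constraint. The knapsack analyses use the fact that removing an item preserves feasibility, which fails for LP-consistent sets in general.

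The maximum entropy upper bound and the associated product distribution are standard. Barvinok and Hartigan [3] use them to obtain asymptotic counts when a local central limit theorem applies. Our lower bound replaces such analytic conditions with LP-consistency.

Bárány and Lovász [1] prove topologically that a flat of codimension $k$ through the *center* of the cube meets at least $2^{n-k}$ faces of dimension $k$. Barvinok [2] gives exponential lower bounds on vertex numbers for a wider class of polytopes. Corollary 4.1 below treats a flat through an arbitrary point, with the entropy of that point as the exponent. Logistic objectives were used for counting by Barvinok and Samorodnitsky [4], and related perturbations by Hazan and Jaakkola [12]. Their estimates use the expected optimal *value*, whereas we bound the probability of each optimal *basis*.

Section 6 follows the plan of [14]. It routes a random path between each pair of solutions and controls congestion by means of a complementary point. The new ingredient is the path, which comes from a parametric LP and replaces their recursively constructed balanced permutations.

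## 3 Definitions and Background

### 3.1 LP-consistency

Let $N=\{1,\dots,n\}$, and consider the constraint set $\mathcal S=\{Ax\le b,\ x\in\{0,1\}^n\}$ with rational data. Equations are written as pairs of inequalities. Let $X$ be the set of solutions, $P=\{x\in[0,1]^n: Ax\le b\}$ the relaxation, and $k$ the rank of $A$. **We assume throughout that $X\ne\emptyset$ and $1\le k<n$.**

We identify a partial assignment with the *face* of $[0,1]^n$ that it defines. The unassigned indices form the *free set* of the face. The *distance* from a 0–1 point to a face is the number of assigned values with which the point disagrees.

**Definition 3.1** ([5, 6]) The set $\mathcal S$ is *LP-consistent* if every face that meets $P$ contains a solution.

For any face $F$, a vertex of $P\cap F$ has at most $k$ fractional coordinates. Otherwise the corresponding columns of $A$ would be dependent, and the point could be moved in two opposite directions.

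*Example 3.1* The following sets are LP-consistent.

(a) Any set with $A\ge0$, because rounding down preserves feasibility.

(b) The description of an integral polytope together with one arbitrary inequality, such as a budget or an optimality cut. On each face, the left side of the extra inequality is minimized over the polytope at an integral point.

(c) A range constraint $\ell\le a^\top x\le u$ with $u-\ell\ge\max_j|a_j|$. A vertex of $P\cap F$ has at most one fractional coordinate, and one of its two roundings is feasible.

Our proofs tolerate some inconsistency, which we measure as follows.

**Definition 3.2** The *defect* $d$ of $\mathcal S$ is the least integer such that every face meeting $P$ is within distance $d$ of a solution.

Thus $\mathcal S$ is LP-consistent exactly when $d=0$. At low rank, the defect is nearly the same as the integrality gap. The second inequality below is the familiar argument of rounding a basic solution; see [9].

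**Proposition 3.1** *Let $\gamma$ be the maximum of $\max_{P}c^\top x-\max_{X}c^\top x$ over $\|c\|_\infty\le1$. Then $d\le\gamma\le d+k$.*

*Proof* Let $F$ be a face meeting $P$. Set $c_j=1$, $-1$ or $0$ according as $F$ fixes $x_j$ to 1, fixes it to 0, or leaves it free. The value of a solution falls short of the LP optimum by exactly its distance to $F$. Hence $d\le\gamma$.

Conversely, for any $c$, an optimal vertex of $P$ lies in a face of dimension at most $k$. Some solution is therefore within $\ell_1$ distance $d+k$ of that vertex. □

### 3.2 Entropy and further notation

Let $h(s)=-s\ln s-(1-s)\ln(1-s)$. For a vector $p$ with entries in $[0,1]$, define
$$H(p)=\sum_j h(p_j),\qquad H^*=\max_{p\in P}H(p).$$
We use two elementary inequalities:
$$q^{s}(1-q)^{1-s}\le e^{-h(s)}\quad(0<q<1),\qquad\quad \binom mu\le e^{m\,h(u/m)}.\tag{3.1}$$
We also write
$$\Phi_r=\sum_{i\le r}\binom ni,\qquad V_r=\Big(2e\big(\ln\tfrac nr+4\big)\Big)^r,$$
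where $V_r$ is defined for $1\le r\le n$. For fixed $r$, these are $O(n^r)$ and $O(\log^r n)$, respectively.

The next example shows that low rank alone gives no control over the solutions.

*Example 3.2* The equation $x_1+\dots+x_{n-1}=(n-1)x_n$ has rank one. Its relaxation contains the center of the cube, so $e^{H^*}=2^n$. Its only solutions are the all-zero and all-one vectors.

## 4 Faces Selected by a Random Objective

This section concerns slices of a cube and does not use consistency. Let $D\subseteq N$, and let $M$ be a nonzero matrix with columns indexed by $D$ and row space $W\subseteq\mathbb R^D$. For $p\in[0,1]^D$, the slice through $p$ is
$$Q(p)=\{y\in[0,1]^D: My=Mp\}.$$
Note that $t^\top y=t^\top p$ whenever $t\in W$ and $y\in Q(p)$.

### 4.1 Selected faces

A *basis* is a set $B\subseteq D$ that indexes a maximal independent set of columns of $M$. For each $u\in\mathbb R^B$, exactly one vector $t^B(u)\in W$ agrees with $u$ on $B$. An objective $c\in\mathbb R^D$ is *generic* if $c_j\ne t^B(c_B)_j$ for every basis $B$ and every $j\in D\setminus B$.

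**Definition 4.1** Let $c$ be generic, let $B$ be a basis, and put $t=t^B(c_B)$. The face of $[0,1]^D$ *selected* by $c$ at $B$ has free set $B$. For $j\in D\setminus B$, it fixes $y_j=1$ if $c_j>t_j$ and $y_j=0$ if $c_j<t_j$.

In LP terms, each nonbasic variable is set according to the sign of its reduced cost. The selected faces do not depend on $p$.

**Proposition 4.1** *Let $c$ be generic and $p\in[0,1]^D$. Then $c^\top y$ has a unique maximizer $v$ over $Q(p)$. At least one selected face meets $Q(p)$, and every selected face that does so contains $v$.*

*Proof* For $t\in W$ and $y\in Q(p)$,
$$c^\top y=t^\top p+(c-t)^\top y\ \le\ t^\top p+\sum_{j}\max\{c_j-t_j,0\}=:\psi(t).\tag{4.1}$$
Equality holds exactly when $y_j=1$ wherever $c_j>t_j$ and $y_j=0$ wherever $c_j<t_j$. By LP duality, the minimum of $\psi$ over $W$ is attained and equals the maximum of $c^\top y$ over $Q(p)$.

The hyperplanes $t_j=c_j$ divide $W$ into polyhedra that contain no line, and $\psi$ is affine on each. The minimum is therefore attained at a vertex of this arrangement, that is, at $t^B(c_B)$ for some basis $B$. By the equality condition, all maximizers lie in the face selected at $B$. This face contains at most one point of $Q(p)$, since the columns in $B$ are independent. This proves the first two assertions.

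Finally, a point of $Q(p)$ in the face selected at any basis $B'$ gives equality in (4.1) for $t=t^{B'}(c_{B'})$. It is therefore a maximizer and equals $v$. □

### 4.2 Logistic objectives

Let $c_1,\dots,c_n$ be independent, with distribution function $\sigma(t)=1/(1+e^{-t})$ and density $\sigma(t)\sigma(-t)$. For $1\le r\le n$, put $L=\ln(n/r)$ and $T=r(L+4)$, and consider the event
$$\|c_B\|_1\le T\quad\text{for all }B\subseteq N\text{ with }|B|\le r.\tag{4.2}$$

Since $\Pr(|c_j|>s)\le2e^{-s}$, the sum $\sum_j\max\{|c_j|-L,0\}$ has expectation at most $2ne^{-L}=2r$. By Markov's inequality it is at most $4r$ with probability at least $\frac12$, and in that case (4.2) holds. Let $\pi_r$ be the distribution of $c$ conditioned on (4.2). Under $\pi_r$, the vector $c_D$ is generic with probability one.

**Proposition 4.2** *Suppose that $M$ has rank at most $r$, and let $F$ be a face of $[0,1]^D$ that meets $Q(p)$. If $c$ is drawn from $\pi_r$, then*
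$$\Pr(c_D\text{ selects }F)\le 2V_r\,e^{-H(p)}.$$

*Proof* We may assume that the free set $B$ of $F$ is a basis, since otherwise the probability is zero. Fix $v\in F\cap Q(p)$. We first work with the unconditioned distribution.

Given $c_B=u$, write $t=t^B(u)$. A coordinate $j\in D\setminus B$ receives the value $v_j$ with probability $\sigma(-t_j)^{v_j}\sigma(t_j)^{1-v_j}$, independently of the others. The probability that $F$ is selected and $\|c_B\|_1\le T$ is thus
$$\int_{\|u\|_1\le T}\ \prod_{j\in B}\sigma(t_j)\sigma(-t_j)\prod_{j\in D\setminus B}\sigma(-t_j)^{v_j}\sigma(t_j)^{1-v_j}\,du.$$

Because $0\le v_j\le1$, each factor with $j\in B$ is at most $\sigma(-t_j)^{v_j}\sigma(t_j)^{1-v_j}$. Using $\sigma(-t_j)=e^{-t_j}\sigma(t_j)$, we can bound the integrand by
$$e^{-t^\top v}\prod_{j\in D}\sigma(t_j)=e^{-t^\top p}\prod_{j\in D}\sigma(t_j)=\prod_{j\in D}\sigma(-t_j)^{p_j}\sigma(t_j)^{1-p_j}\le e^{-H(p)}.$$
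The first equality holds because $t\in W$ and $v\in Q(p)$. The last step is (3.1).

The region of integration has volume $(2T)^{|B|}/|B|!$. Since $|B|\le r\le2T$, this is at most $(2T)^r/r!\le V_r$. Conditioning on (4.2) at most doubles the bound. □

By Proposition 4.1, some face meeting $Q(p)$ is selected with probability one. Summing over these faces gives the following.

**Corollary 4.1** *If $M$ has rank $r$, then $Q(p)$ meets at least $e^{H(p)}/(2V_r)$ faces of dimension $r$.* □

## 5 The Number of Solutions

### 5.1 The entropy bound

Consistency supplies a solution in or near each face counted by Corollary 4.1, and one solution can serve only a limited number of faces. Define
$$\Gamma=2V_k\binom nk\Phi_d.$$

**Proposition 5.1** *If $\mathcal S$ has rank $k$ and defect $d$, then*
$$e^{H^*}/\Gamma\ \le\ |X|\ \le\ e^{H^*}.$$
*In particular, if $\mathcal S$ is LP-consistent and $k=o(n)$, then*
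$$0\le H^*-\ln|X|\le(1+o(1))\,k\ln(n/k).$$

*Proof* The centroid $\bar x$ of $X$ lies in $P$. Subadditivity of entropy, applied to a uniformly random solution, gives $\ln|X|\le H(\bar x)\le H^*$.

For the lower bound, let $p\in P$ attain $H^*$, and take $D=N$ and $M=A$. Then $Q(p)\subseteq P$. By Corollary 4.1, $P$ meets at least $e^{H^*}/(2V_k)$ faces of dimension $k$. Each is within distance $d$ of a solution, and a solution is within distance $d$ of at most $\binom nk\Phi_d$ such faces.

The last assertion follows from $\Phi_0=1$ and $\binom nk\le(en/k)^k$. □

The leading term cannot be improved.

*Example 5.1* Let $n=km$ with $m\ge2$. Split the variables into $k$ blocks of size $m$, and require each block to sum to at most $1-\eta$, where $0<\eta<1$. This set has rank $k$, is LP-consistent by Example 3.1(a), and has only the zero solution. As $\eta\to0$, $H^*$ tends to $n\,h(1/m)>k\ln m$. Hence $e^{H^*}/|X|>(n/k)^k$ for small $\eta$.

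### 5.2 Sampling and approximate counting

Proposition 5.1 makes rejection sampling efficient. The Lagrangian dual function of the entropy problem is
$$g(\lambda)=\max_{p\in[0,1]^n}\big\{H(p)+\lambda^\top(b-Ap)\big\}=\lambda^\top b+\sum_j\ln\big(1+e^{-(A^\top\lambda)_j}\big).$$

---

**Algorithm 1** Uniform sampling of a solution

**Input:** A feasible constraint set $\mathcal S$
**Output:** A uniformly distributed element of $X$

1. Compute $\lambda\ge0$ with $g(\lambda)\le H^*+1$.
2. Independently for each $j$, set $x_j=1$ with probability $\sigma(-(A^\top\lambda)_j)$, and $x_j=0$ otherwise.
3. If $Ax\le b$, return $x$ with probability $e^{-\lambda^\top(b-Ax)}$.
4. If nothing was returned, go to step 2.

---

**Proposition 5.2** *Step 1 takes polynomial time. Algorithm 1 returns an exactly uniform solution after at most $e\Gamma$ trials of steps 2–3 in expectation. For $0<\epsilon<1$, $O(\Gamma/\epsilon^2)$ trials suffice to estimate $|X|$ within a factor $1\pm\epsilon$ with probability at least $\frac34$.*

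*Proof* For step 1, let $H^*_\eta$ be the maximum entropy after every entry of $b$ is increased by $\eta>0$. By Hoffman's error bound, every point of the enlarged polytope is within distance $2^{\mathrm{poly}}\eta$ of $P$, where poly denotes a polynomial in the input length. Hence $H^*_\eta\le H^*+\frac12$ for some $\eta=2^{-\mathrm{poly}}$.

By Lagrangian duality, some $\lambda\ge0$ satisfies $g(\lambda)+\eta\|\lambda\|_1=H^*_\eta\le n$. Since $g\ge0$ on the nonnegative orthant, this $\lambda$ has $\|\lambda\|_1\le n/\eta$ and $g(\lambda)\le H^*+\frac12$. It therefore suffices to minimize the convex function $g$ to accuracy $\frac12$ over a box of side $n/\eta$. The ellipsoid method does this in polynomial time [11].

Step 2 produces $x$ with probability $e^{\lambda^\top(b-Ax)-g(\lambda)}$. One trial thus returns each solution with the same probability $e^{-g(\lambda)}$. By Proposition 5.1, it succeeds with probability
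$$|X|e^{-g(\lambda)}\ge 1/(e\Gamma).$$

To estimate $|X|$, multiply the observed success frequency by $e^{g(\lambda)}$. Chebyshev's inequality gives the stated number of trials. □

The probabilities in steps 2 and 3 can be computed to any precision in polynomial time. They can therefore be realized exactly, in expected polynomial time, by comparison with a uniform random number whose bits are drawn as needed.

**Corollary 5.1** *For constraint sets of fixed rank $k$ and fixed defect $d$, there is an exact uniform sampler with polynomial expected running time, and a fully polynomial randomized approximation scheme for $|X|$. For LP-consistent sets, a sample takes $O((n\log n)^k)$ trials in expectation.* □

The sampler need not verify consistency, which affects only its running time. Fixing variables preserves LP-consistency and does not raise the rank. For an LP-consistent set of fixed rank, solution counts can thus be estimated at every feasible node of a search tree.

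## 6 Local Moves

### 6.1 Expansion of the flip graph

The *$f$-flip graph* joins two solutions when they differ in at most $f$ variables. For $U\subseteq X$, let $\partial U$ be the set of solutions outside $U$ that have a neighbor in $U$.

*Example 6.1* The system $x_1=x_2=\dots=x_{k+1}$ has rank $k$ and an integral relaxation, so it is LP-consistent. Its $k$-flip graph is disconnected.

We now show that one more flip is always enough for an LP-consistent set, and that the resulting graph has no narrow bottleneck. Define
$$K=2^{k+3}\,n\,V_{k+1}\,\Phi_{k+1}\,\Phi_d^2.$$

**Proposition 6.1** *Let $\mathcal S$ have rank $k$ and defect $d$. In the $(k+1+2d)$-flip graph, every $U\subseteq X$ with $|U|\le|X|/2$ satisfies $|\partial U|\ge|U|/K$.*

*Proof* Draw $c$ from $\pi_{k+1}$. We use $c$ to construct a walk between each ordered pair of distinct solutions, and then show that no solution lies on too many walks in expectation.

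*Step 1: a family of slices.* Fix distinct $x,x'\in X$. Let $D=\{j:x_j\ne x'_j\}$ and $m=|D|$. We identify $[0,1]^D$ with the face of the cube that agrees with $x$ outside $D$.

Let $M$ consist of the columns of $A$ in $D$, with the additional row $(x'-x)_D^\top$. Its rank is between 1 and $k+1$. For $s\in[0,1]$, let $Q_s$ be the slice for $M$ through $(1-s)x+sx'$. This point has entropy $m\,h(s)$. The slices have three properties.

(i) $Q_s\subseteq P$, because $Ay=(1-s)Ax+sAx'\le b$ for $y\in Q_s$.

(ii) The reflection $y\mapsto x+x'-y$ maps $Q_s$ onto $Q_{1-s}$.

(iii) The additional row states that $\|y-x\|_1=sm$ on $Q_s$. In particular, $Q_0=\{x\}$ and $Q_1=\{x'\}$.

*Step 2: the walk.* Say that $(x,x')$ *uses* a face if the face is selected by $c_D$ for $M$ and meets some $Q_s$. A used face has dimension between 1 and $k+1$.

For each used face $F$, the set $I(F)=\{s:F\cap Q_s\neq\emptyset\}$ is closed. By Proposition 4.1, these finitely many sets cover $[0,1]$. Since $[0,1]$ is connected, there are used faces $F_1,\dots,F_l$ with
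$$0\in I(F_1),\qquad 1\in I(F_l),\qquad I(F_i)\cap I(F_{i+1})\ne\emptyset\quad(i<l).$$

If $s\in I(F_i)\cap I(F_{i+1})$, Proposition 4.1 shows that both faces contain the maximizer over $Q_s$. By (i), the face $F_i\cap F_{i+1}$ meets $P$, so some solution $z^i$ is within distance $d$ of it. Put $z^0=x$ and $z^l=x'$, which lie in $F_1$ and $F_l$ by (iii).

Both $z^{i-1}$ and $z^i$ are within distance $d$ of $F_i$, so they differ in at most $k+1+2d$ variables. After repetitions are removed, $z^0,\dots,z^l$ is a walk from $x$ to $x'$. Each of its points is within distance $d$ of a face used by $(x,x')$.

*Step 3: the load on a face.* Fix a face $F$ with free set $B$, where $1\le|B|\le k+1$. We claim that
$$\sum_{(x,x')}\Pr\big((x,x')\text{ uses }F\big)\le2^{k+2}\,n\,V_{k+1}\,\Phi_d\,|X|.\tag{6.1}$$

A pair contributes only if $F$ is a face of its cube $[0,1]^D$ and meets one of its slices $Q_s$. These conditions do not depend on $c$. For such a pair, the reflected face $F'=x+x'-F$ has free set $B$ and meets $P$, by (i) and (ii). Every such face is within distance $d$ of a solution, so there are at most $\Phi_d|X|$ possibilities for $F'$.

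Fix $F'$. Then $D$ is determined: it consists of $B$ and the indices that $F$ and $F'$ fix to different values. Outside $D$, both $x$ and $x'$ agree with $F$. The pair is therefore determined by $x_D$.

Let $m'=|D\setminus B|$, and let $u$ be the distance from $x$ to $F$. For each $u\in\{0,\dots,m'\}$ there are at most $2^{k+1}\binom{m'}u$ choices of $x_D$.

For one such choice, take $s$ and $v\in F\cap Q_s$. By (iii), the numbers $|v_j-x_j|$ with $j\in D$ have mean $s$. If $m'>0$, those with $j\in D\setminus B$ have mean $u/m'$. Since $h$ is concave and nonnegative, (3.1) gives
$$m\,h(s)\ \ge\ m'h(u/m')\ \ge\ \ln\binom{m'}u.$$
The outer inequality is trivial if $m'=0$. By Proposition 4.2, the pair uses $F$ with probability at most $2V_{k+1}/\binom{m'}u$.

There are $m'+1\le n$ values of $u$. The pairs with a given $F'$ thus contribute at most $2^{k+2}nV_{k+1}$ in total, which proves (6.1).

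*Step 4: expansion.* A solution is within distance $d$ of at most $\Phi_{k+1}\Phi_d$ faces of dimension at most $k+1$. By (6.1), the expected number of walks that visit it is at most $K|X|/2$.

At least $|U||X|/2$ pairs have $x\in U$ and $x'\notin U$, and the walk of each visits $\partial U$. Hence $|\partial U|\cdot K|X|/2\ge|U||X|/2$. □

The *$f$-flip walk* stays in place with probability $\frac12$. Otherwise it chooses a uniformly random set of at most $f$ variables, and flips them if the result is a solution. Its transition matrix is symmetric, so the uniform distribution on $X$ is stationary.

The *conductance* $\varphi$ of such a chain is the minimum, over $U$ with $0<|U|\le|X|/2$, of the probability of leaving $U$ in one step from a uniform point of $U$. The *mixing time* $\tau(\epsilon)$ is the number of steps needed to come within total variation distance $\epsilon$ of uniform from every start. For symmetric chains with holding probability at least $\frac12$, it is known [13, 16] that
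$$\tau(\epsilon)\le\frac{2}{\varphi^2}\ln\frac{|X|}{\epsilon},\qquad\tau(\tfrac14)\ge\frac1{4\varphi}.\tag{6.2}$$

**Corollary 6.1** *For $f=k+1+2d$, the $f$-flip walk satisfies $\tau(\epsilon)\le8K^2\Phi_f^2\,(n+\ln\frac1\epsilon)$. This is polynomial for fixed $k$ and $d$.*

*Proof* Each neighbor is reached with probability $1/(2\Phi_f)$. Proposition 6.1 gives $\varphi\ge1/(2K\Phi_f)$, and (6.2) applies. □

### 6.2 Multidimensional knapsack problems

The *single-flip walk* stays in place with probability $\frac12$. Otherwise it flips one uniformly random variable if the result is a solution. This is the chain studied in [14].

**Proposition 6.2** *If $A\ge0$ has rank $k$, the single-flip walk satisfies*
$$\tau(\epsilon)\le8n^2K^2\big(n+\ln\tfrac1\epsilon\big),\qquad\text{where }K=2^{k+3}nV_{k+1}\Phi_{k+1}.$$
*In particular, $\tau(\frac14)=O(n^{2k+7}\log^{2k+2}n)$ for fixed $k$, and $\tau(\frac14)\le(n/k)^{O(k)}$ whenever $n\ge4k$.*

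*Proof* By Example 3.1(a), $d=0$. In Step 2 of the previous proof, $z^{i-1}$ and $z^i$ then both lie in $F_i$. Pass from one to the other by single flips, first making the changes from 1 to 0 and then those from 0 to 1.

Every intermediate point lies in $F_i$. It is also a solution, because it lies componentwise below $z^{i-1}$ or $z^i$. Each point of the refined walk is thus in a used face, and Steps 3 and 4 apply unchanged to the 1-flip graph. This gives $\varphi\ge1/(2nK)$, and (6.2) completes the proof. □

The next example shows that the exponent must grow linearly in $k$.

*Example 6.2* Let $n=2km$. Split the variables into groups $L_1,\dots,L_k$ of size $m$ and a group $R$ of size $km$, and impose
$$k\sum_{j\in L_i}x_j+\sum_{j\in R}x_j\le k,\qquad i=1,\dots,k.$$

Let $U$ be the set of solutions that use an item of some $L_i$. These use no item of $R$ and at most one item of each $L_i$, so $|U|=(m+1)^k-1$. The remaining solutions are the subsets of $R$ of size at most $k$, of which there are at least $(m+1)^k$. Hence $|U|\le|X|/2$.

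A single flip can leave $U$ only by going from one of its $km$ one-item solutions to zero. Thus
$$\varphi\le \frac{km}{2n|U|}=\frac1{4|U|},$$
and (6.2) gives $\tau(\frac14)\ge|U|\ge(n/2k)^k$.

## 7 Conclusion

LP-consistency was defined to guarantee that a feasible relaxation leads to one solution. When the constraint matrix has fixed rank, it also makes the relaxation predict the number of solutions within a polynomial factor. Those solutions can be sampled uniformly, either by independent rounding with rejection or, approximately, by local moves. Cutting planes that achieve consistency while keeping the rank small therefore help with counting as well as with search.

Two quantitative gaps remain. Proposition 5.1 and Example 5.1 differ by a logarithmic factor per unit of rank. For fixed $k$, the exponent of the worst-case knapsack mixing time is located only between $k$ and $2k+7$.

## References

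1. Bárány I, Lovász L (1982) Borsuk's theorem and the number of facets of centrally symmetric polytopes. Acta Mathematica Academiae Scientiarum Hungaricae 40:323–329
2. Barvinok A (2013) A bound for the number of vertices of a polytope with applications. Combinatorica 33:1–10
3. Barvinok A, Hartigan JA (2010) Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. Advances in Applied Mathematics 45:252–289
4. Barvinok A, Samorodnitsky A (2007) Random weighting, asymptotic counting, and inverse isoperimetry. Israel Journal of Mathematics 158:159–191
5. Davarnia D, Hooker JN (2019) Consistency for 0–1 programming. In: CPAIOR Proceedings, Springer, pp 225–240
6. Davarnia D, Rajabalizadeh A, Hooker J (2023) Achieving consistency with cutting planes. Mathematical Programming 198:507–537
7. Dyer M (2003) Approximate counting by dynamic programming. In: STOC Proceedings, pp 693–699
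8. Feng W, Jin C (2025) Approximately counting knapsack solutions in subquadratic time. In: SODA Proceedings
9. Frieze AM, Clarke MRB (1984) Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. European Journal of Operational Research 15:100–109
10. Gopalan P, Klivans A, Meka R, Štefankovič D, Vempala S, Vigoda E (2011) An FPTAS for #knapsack and related counting problems. In: FOCS Proceedings, pp 817–826
11. Grötschel M, Lovász L, Schrijver A (1988) Geometric Algorithms and Combinatorial Optimization. Springer
12. Hazan T, Jaakkola T (2012) On the partition function and random maximum a-posteriori perturbations. In: ICML Proceedings
13. Levin DA, Peres Y (2017) Markov Chains and Mixing Times, 2nd ed. American Mathematical Society
14. Morris B, Sinclair A (2004) Random walks on truncated cubes and sampling 0-1 knapsack solutions. SIAM Journal on Computing 34:195–226
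15. Pesant G, Quimper CG, Zanarini A (2012) Counting-based search: branching heuristics for constraint satisfaction problems. Journal of Artificial Intelligence Research 43:173–210
16. Sinclair A, Jerrum M (1989) Approximate counting, uniform generation and rapidly mixing Markov chains. Information and Computation 82:93–133
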